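# How Many Aligned Sentences Does a Lipschitz Group of Encoders Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generative model of universal machine translation of Zhao, Hu and Risteski (2020), the encoders belong to a group of uniformly Lipschitz bijections of a $d$-dimensional space. The known sample complexity is expressed through the covering number of this group. We ask how hard such a group can be to learn, and whether $d$ alone controls the answer.

When the sentence distribution has a density, we prove that $d+1$ aligned sentences per training pair almost surely give *exact* translation between all languages. This holds for every group and every Lipschitz constant $\rho$, and $d+1$ is optimal.

For arbitrary distributions on a ball, we prove that $n$ aligned sentences give error at most $C(d,\rho)/n$, uniformly over all groups. For closed groups of smooth maps, $\rho$ can be removed, and the optimal constant is $\Theta(2^{d/2}/\sqrt d)$. Without smoothness, no bound in terms of $d$ alone exists once $d\ge19$.

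## 1 Introduction

A multilingual translation system is trained on a few language pairs and then used on all of them. Zhao et al. (2020) explained this generalization with a model in which every language is the image of a common semantic space under a map from a class $\mathcal F$. Their Theorem 4.1 uses on the order of $\epsilon^{-2}(\log\mathcal N+\log(K/\delta))$ sentences per training pair. Here $\epsilon$ is the accuracy, $\delta$ is the failure probability, $K$ is the number of languages, and $\mathcal N$ is a covering number of $\mathcal F$.

That theorem assumes that $\mathcal F$ is a group and that its members share a Lipschitz constant. Either assumption alone permits enormous classes. For example, Lipschitz maps have $\log\mathcal N$ of order $\epsilon^{-d}$. We study the two assumptions together, through two questions:

1. *For typical data, how many aligned sentences does the hardest permitted class need?*
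2. *What changes when nothing is assumed about the data distribution?*

The first answer is stated formally in Theorem 3.1.

**Theorem 1.1 (Exact translation, Informal).** If sentences have a density, then $d+1$ aligned sentences on each edge of a connected translation graph determine every translator exactly.

The second answer is stated formally in Theorems 4.1–4.3.

**Theorem 1.2 (Arbitrary distributions, Informal).** On a ball, every permitted class is learned at the rate $C(d,\rho)/n$. The hardest smooth class needs $\Theta(2^{d/2}/(\epsilon\sqrt d))$ sentences to reach expected error $\epsilon$. Non-smooth classes can be arbitrarily hard in a fixed dimension.

**Notation and Setup.** Let $X\subseteq\mathbb R^d$ be open and connected, and let $|\cdot|$ be the Euclidean norm. A class $\mathcal F$ is *admissible* if it is a group of bijections of $X$, all $\rho$-Lipschitz for some $\rho\ge1$. Zhao et al. ask for bounded bijections of $\mathbb R^d$, which do not literally exist. Taking $X=\mathbb R^d$ drops boundedness, and taking $X$ to be a ball keeps it.

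Each language $L$ has an encoder $\mathbf E_L\in\mathcal F$ and a decoder $\mathbf D_L=\mathbf E_L^{-1}$. The languages are the vertices of a finite connected graph $H$. On each edge $(L,L')$ we observe $n$ pairs $(\mathbf D_Lz_i,\mathbf D_{L'}z_i)$, where the latent points $z_i$ are drawn independently from a distribution $\mathcal D$. The error of learned encoders $E_L\in\mathcal F$ is
$$\varepsilon(E_L,E_{L'})=\mathbb E_{z\sim\mathcal D}\,|E_{L'}^{-1}E_L\mathbf D_Lz-\mathbf D_{L'}z|^2 .$$
The true encoders have zero training error, so every empirical risk minimizer (ERM) does too. With $u_L=E_L\mathbf D_L$, this means that
$$u_{L'}^{-1}u_L\ \text{ fixes all latent points of the edge }(L,L').\tag{1}$$

For a group $G$ acting on a space $Y$, we write $G_y$ for a stabilizer and $Y^G$ for the fixed set.

## 2 Related Work

**Learning Translators and Group Elements.** The bounds of Zhao et al. (2020), and those of Goldwasser et al. (2022) for unsupervised translation, take the size of the translator class as given. The closest work is Li (2026). For actions with finite orbits, Li identifies the DS dimension with the *height* of the action and bounds the expected error of every ERM by the height divided by $n+1$. Li also treats the linear, orthogonal and unitary groups, where the DS dimension is $d$, and leaves other continuous actions open. Our Lemma 4.1 is a scale-sensitive form of that leave-one-out bound. Our contribution is to bound the resulting complexity over all admissible classes, from above and below.

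**Transformation Groups.** For smooth actions of compact groups, the conclusion of Proposition 3.1 follows from the principal orbit theorem (Bredon, 1972). That route uses local linearization, which is unavailable for Lipschitz actions. We build instead on Newman (1931), on degree arguments in the style of Dress (1969), and on the Lipschitz Hilbert–Smith theorem (Repovš and Ščepin, 1997; Martin, 1999). Theorem 4.1 also borrows Bogolyubov's convolution argument and Gleason's idea of measuring an element by how quickly its powers escape (see Tao, 2014).

Csikós et al. (2021) bound the number of stabilizers of a $p$-group acting on a manifold, after passing to a subgroup of bounded index. Our hard classes use many primes at once. They are built by equivariant cell attachment and thickening, following the methods of Oliver (1975) and Pawałowski (1989).

## 3 An Exact Recovery Theorem

By (1), it suffices to show that only the identity fixes $d+1$ typical points. A single Lipschitz map is differentiable almost everywhere, but the map that fixes the sample depends on the sample. We first overcome this difficulty, and then count dimensions.

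### 3.1 Stabilizers of Typical Points

We use two published theorems.

* **Repovš–Ščepin; Martin.** A locally compact group acting continuously and faithfully by Lipschitz homeomorphisms on a connected Riemannian manifold is a Lie group.
* **Newman.** A finite-order homeomorphism of a connected manifold that fixes a nonempty open set pointwise is the identity.

Let $G$ be the closure of $\mathcal F$ under locally uniform convergence.

**Lemma 3.1.** $G$ is admissible and is a Lie group. The sets $\{g\in G:|gx-x|\le R\}$ are compact.

*Proof.* Each $f\in\mathcal F$ extends to a $\rho$-Lipschitz bijection of $\overline X$ preserving $\partial X$, and $|f^{-1}x-x|\le\rho|fx-x|$. Suppose that $f_jx$ is bounded. By Arzelà–Ascoli, along a subsequence $f_j$ and $f_j^{-1}$ converge to mutually inverse $\rho$-Lipschitz maps. These preserve $\partial X$ and hence $X$. The common Lipschitz constant makes composition and inversion continuous. So $G$ is a locally compact group with the stated compact sets, and the first theorem applies. ∎

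In particular, every nontrivial compact subgroup of $G$ has an element of prime order.

**Lemma 3.2 (No small subgroups).** Let $B=B(x,r)$ satisfy $\overline B\subset X$. If a compact subgroup of $G$ moves every point of $\overline B$ by at most $r/8$, it is trivial.

*Proof.* Otherwise it contains a subgroup $P$ of prime order $p$. The map $A(y)=\frac1p\sum_{g\in P}gy$ is Lipschitz, $P$-invariant, and within $r/8$ of the identity on $\overline B$. Hence $\deg(A,B,w)=1$ for $w\in B(x,r/2)$.

The fibre $A^{-1}(w)\cap B$ lies in $B(x,5r/8)$, so it is $P$-invariant. By the area formula it is finite for almost every $w$. Each $g\in P$ preserves orientation, because $\deg(g,B,x)=1$. Thus the local degree of $A$ is constant on each orbit in the fibre.

The local degrees sum to $1$, and orbits have size $1$ or $p$. So the fibre contains a fixed point $y$, and $w=A(y)=y$. By continuity $P$ fixes all of $B(x,r/2)$, contradicting Newman's theorem. ∎

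Call $x$ *good* if Haar-almost every $g\in G$ is differentiable at $x$. By the theorems of Rademacher and Fubini, almost every point is good.

**Lemma 3.3.** If $x$ is good, then every $h\in G_x$ is differentiable at $x$, and $h\mapsto Dh(x)$ is a continuous injective homomorphism $G_x\to GL_d(\mathbb R)$.

*Proof.* Translation preserves Haar null sets, so there is a $g$ such that both $g$ and $gh$ are differentiable at $x$. Since $g$ is bi-Lipschitz, $g^{-1}$ is differentiable at $gx=ghx$. Hence $h=g^{-1}\circ(gh)$ is differentiable at $x$.

The chain rule makes $h\mapsto Dh(x)$ a homomorphism. It is Borel, being a pointwise limit of difference quotients, and a Borel homomorphism of Lie groups is continuous. A nontrivial kernel would contain a nontrivial finite group. That group would move the points of $B(x,r)$ by $o(r)$, contradicting Lemma 3.2. ∎

### 3.2 Translation from $d+1$ Sentences

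**Proposition 3.1.** For almost every $(x_0,\dots,x_d)\in X^{d+1}$, only the identity of $G$ fixes all the $x_i$.

*Proof.* We may restrict to tuples of good points. If such a tuple has a nontrivial stabilizer, it is fixed by some $h$ of prime order. Put $r_i=\operatorname{rank}(Dh(x_i)-I)$. By Lemma 3.3, $r_i\ge1$.

By symmetry, it suffices to treat the tuples admitting such an $h$ with $r_0=\min_ir_i$. They form a projection of a Borel set, and hence a Lebesgue measurable set. We fix a good $x_0$ and show that its section is null. Write $S=G_{x_0}$ and $\pi(s)=Ds(x_0)$. The compact group $\pi(S)$ lies in the orthogonal group $O$ of some inner product.

*Step 1: equivariant coordinates.* Let $\mathcal P_\ell$ be the space of polynomials of degree at most $\ell$ on $d\times d$ matrices. Define a Lipschitz map $\Phi_\ell:X\to\operatorname{Hom}(\mathcal P_\ell,\mathbb R^d)$ by
$$\Phi_\ell(x)(\psi)=\int_S\psi(\pi(s))\,s(x)\,ds .$$
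For $c\in O$, put $(R_\ell(c)\Lambda)(\psi)=\Lambda(\psi(\,\cdot\,c^{-1}))$. The linear map $R_\ell(c)$ depends smoothly on $c$. Invariance of Haar measure gives
$$\Phi_\ell(hx)=R_\ell(\pi(h))\,\Phi_\ell(x)\qquad(h\in S).\tag{2}$$

For almost every $x$, almost every $s\in S$ is differentiable at $x$. At such a point, dominated convergence gives
$$(D\Phi_\ell(x)v)(\psi)=\int_S\psi(\pi(s))\,Ds(x)v\,ds .$$
The functions $\psi\circ\pi$ are dense in $C(S)$, and $|Ds(x)v|\ge|v|/\rho$. So the kernels of $D\Phi_\ell(x)$ decrease to $\{0\}$, and $D\Phi_\ell(x)$ is injective for large $\ell$.

A Lipschitz map agrees with a $C^1$ map, in value and derivative, outside a set of arbitrarily small measure (Evans and Gariepy, 1992, §6.6). Hence there are a conull set $X'\subseteq X$ and countably many pairs $(\ell,\Psi)$, with $\Psi$ of class $C^1$, such that each $x\in X'$ has a pair satisfying
$$\Psi(x)=\Phi_\ell(x),\qquad D\Psi(x)=D\Phi_\ell(x),\qquad D\Psi(x)\text{ is injective}.$$

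*Step 2: counting equations.* Take $(x_1,\dots,x_d)\in(X')^d$ in the section, with its element $h$ and its pairs $(\ell_i,\Psi_i)$. Put $c=\pi(h)$ and $r=r_0$. Equation (2) and its derivative at the fixed point $x_i$ give
$$(R_{\ell_i}(c)-I)\Psi_i(x_i)=0,\qquad (R_{\ell_i}(c)-I)D\Psi_i(x_i)=D\Psi_i(x_i)\,(Dh(x_i)-I).$$
The last matrix has rank $r_i\ge r$.

Let $C$ be the conjugacy class of $c$ in $O$. The centralizer of $c$ contains a copy of $O(d-r)$, so $C$ is a manifold with
$$\dim C\le\binom d2-\binom{d-r}2\le r(d-1).$$
The point $(c,x_1,\dots,x_d)$ is a zero of the $C^1$ map
$$(c',y_1,\dots,y_d)\longmapsto\big((R_{\ell_i}(c')-I)\Psi_i(y_i)\big)_{i=1}^d$$
on $C\times X^d$, and the derivative at this point has rank at least $rd$. By the implicit function theorem, all zeros with this rank property lie in countably many $C^1$ submanifolds of dimension at most
$$r(d-1)+d^2-rd<d^2 .$$
Their projections to $X^d$ are null. There are only countably many choices of pairs, and countably many conjugacy classes of finite-order elements of $O$. So the section is null. ∎

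**Theorem 3.1 (Exact translation).** Let $\mathcal F$ be admissible, let $\mathcal D$ have a density, and let $n\ge d+1$. Almost surely, every ERM satisfies
$$E_{L'}^{-1}E_L=\mathbf D_{L'}\mathbf E_L\quad\text{on all of }X,\text{ for all languages }L,L'.$$
The statement is false for $n=d$.

*Proof.* By (1) and Proposition 3.1, $u_L=u_{L'}$ on every edge. Since $H$ is connected, all $u_L$ equal a single map $u$. Then $E_L=u\mathbf E_L$, and the claim follows.

For sharpness, let $\mathcal F$ be the isometry group of $\mathbb R^d$ and let $H$ be a tree. The $d$ latent points of an edge are fixed by a reflection $\sigma$. Replace $\mathbf E_L$ by $\sigma\mathbf E_L$ for all languages on one side of that edge. The result is an ERM that mistranslates almost every sentence across the edge. ∎

**Remark.** The proof allows each edge to have its own density, even with disjoint supports. It also applies when only a fraction $\alpha$ of $\mathcal D$ has a density. In that case a Chernoff bound on a spanning tree shows that $n=O((d+\log(K/\delta))/\alpha)$ gives exact translation with probability at least $1-\delta$.

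## 4 Sample Complexity under Arbitrary Distributions

Embeddings of actual sentences form a countable set, which could lie inside the exceptional set of Proposition 3.1. We now allow any $\mathcal D$. Throughout this section, $X$ is the open unit ball.

### 4.1 Main Results

Let $\mathcal N(\mathcal F,\epsilon)$ be the covering number in the supremum norm, and let $m$ be the distance between $L$ and $L'$ in $H$.

**Theorem 4.1 (All classes).** There is a constant $C=C(d,\rho)$ such that every admissible class satisfies $\log\mathcal N(\mathcal F,\epsilon)\le C\log(4/\epsilon)$ for $0<\epsilon\le2$. For every $\mathcal D$, every ERM satisfies
$$\mathbb E\,\varepsilon(E_L,E_{L'})\le\frac{Cm^2}{n+1}.$$

To study the constant, let $\mathcal R_n(\mathcal F)$ be the minimax expected error for two languages joined by one edge. The infimum is over all learners, including improper ones, and the supremum is over $\mathcal D$ and the true encoders. Call an admissible class *smooth* if it is closed and consists of $C^\infty$ maps. Put
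$$b_d=\binom{\lfloor d/2\rfloor}{\lfloor d/4\rfloor}=\Theta\big(2^{d/2}/\sqrt d\big).$$

**Theorem 4.2 (Smooth classes).** For a smooth class and any $\mathcal D$, every ERM satisfies
$$\mathbb E\,\varepsilon(E_L,E_{L'})\le\frac{4m\,(b_d+O(d^2))}{n+1}.$$
For $d\ge13$, some finite cyclic smooth class has $\mathcal R_n\ge\frac19\min\{1,b_{d-7}/(2n)\}$. Hence, for $d\ge13$ and with absolute constants,
$$\sup_{\mathcal F\text{ smooth}}\mathcal R_n(\mathcal F)=\Theta\Big(\min\Big\{1,\frac{2^{d/2}}{n\sqrt d}\Big\}\Big).$$

**Theorem 4.3 (Impossibility without smoothness).** For every $d\ge19$ and every $n$, some finite cyclic admissible class has $\mathcal R_n\ge1/9$.

### 4.2 Proofs of the Upper Bounds

Call $z_1,\dots,z_k$ *$\eta$-independent* if each $z_i$ has a *witness*: an element $g_i\in G$ that fixes the other $z_j$ and satisfies $|g_iz_i-z_i|>\eta$. Let $\operatorname{ht}(\eta)$ be the supremum of such $k$. For $\eta=0$ we say *independent*, and $\operatorname{ht}(0)$ is the height of the action.

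**Lemma 4.1.** Every ERM satisfies
$$\mathbb E\,\varepsilon(E_L,E_{L'})\le\frac1{n+1}\min\Big\{4m\operatorname{ht}(0),\ \rho^2m^2\int_0^22\eta\operatorname{ht}(\eta)\,d\eta\Big\}.$$

*Proof.* For an edge $e$, let $\Delta_e(z)$ be the maximum of $|gz-z|$ over those $g\in G$ that fix the latent points of $e$. Among any $n+1$ points, those moved by more than $\eta$ by the stabilizer of the others form an $\eta$-independent set. By exchangeability, a fresh point $z$ therefore satisfies
$$\Pr(\Delta_e(z)>\eta)\le\operatorname{ht}(\eta)/(n+1).$$

Let $L=L_0,\dots,L_m=L'$ be a shortest path. Each map $E_{L'}^{-1}u_{L_j}$ belongs to $\mathcal F$, so (1) gives
$$|E_{L'}^{-1}u_Lz-E_{L'}^{-1}u_{L'}z|\le\rho\sum_{j=1}^m|u_{L_j}^{-1}u_{L_{j-1}}z-z|\le\rho\sum_{e\text{ on the path}}\Delta_e(z).$$
The left side is the translation error at $z$, and it is at most $2$. A union bound gives the first estimate. Cauchy–Schwarz and integration of the tail bound give the second. ∎

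Write $\|g\|=\sup_x|gx-x|$. This quantity is subadditive and satisfies
$$\|g^{-1}\|=\|g\|,\qquad\|aga^{-1}\|\le\rho\|g\|,\qquad\|f-g\|_\infty=\|fg^{-1}\|.$$

**Lemma 4.2 (Escape).** There is an integer $J=J(d,\rho)\ge2$ such that, in any admissible class, $\|g\|\le1/J$ implies $\|g^j\|\ge2\|g\|$ for some $1\le j\le J$.

*Proof.* Otherwise take a counterexample $g_J$ for every $J$, and put $\delta_J=\|g_J\|\in(0,1/J]$. Choose a point of $\overline X$ where this displacement is attained. Translate that point to the origin and rescale by $1/\delta_J$.

Along a subsequence, the rescaled closed balls converge to a set $\Omega$, which is $\mathbb R^d$ or a closed half-space. By Arzelà–Ascoli, the rescaled maps and their inverses converge along a further subsequence to mutually inverse maps $g,g^{-1}$ of $\Omega$. We have $|g(0)|=1$. Every power of $g$ is $\rho$-Lipschitz and moves every point by at most $2$.

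Thus $g$ generates a nontrivial admissible class on the interior of $\Omega$, with compact closure. This contradicts Lemma 3.2 on a ball of radius $16$. ∎

*Proof of Theorem 4.1.* The group $G$ is compact. Let $U=\{g\in G:\|g\|\le1/(4\rho J)\}$, and let $\alpha$ be its normalized Haar measure. The set of all $\rho$-Lipschitz self-maps of $X$ is totally bounded. So a bounded number of right translates of $U$ cover $G$, and $\alpha\ge\alpha_0(d,\rho)>0$.

On real $L^2(G)$, the operator $T\phi=\phi*1_U$ is self-adjoint and commutes with the left translations $\lambda(g)$. Its squared eigenvalues sum to $\alpha$, and the constants have eigenvalue $\alpha$. Let $W$ be the sum of the eigenspaces whose squared eigenvalue is at least $\alpha^3/4$. Then $N:=\dim W\le4/\alpha^2$.

Suppose that $\|\lambda(g)|_W-I\|_{\rm op}\le1/2$. Summing over the eigenspaces inside and outside $W$ gives
$$\int_G1_U^{*4}(a^{-1}g^{-1}a)\,da=\operatorname{tr}(\lambda(g)T^4)\ge\frac{\alpha^4}2-\frac{\alpha^3}4\cdot\alpha>0 .$$
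So a conjugate of $g^{-1}$ lies in $U^4$, and therefore $\|g\|\le1/J$.

Now suppose that $\|\lambda(g)|_W-I\|_{\rm op}\le J^{-t}/2$ for an integer $t\ge0$. The preceding paragraph gives $\|g^j\|\le1/J$ for all $1\le j\le J^t$. Applying Lemma 4.2 $t$ times yields $\|g\|\le2^{-t}$.

Let $\Pi(\epsilon)$ be the largest size of a subset of $G$ with pairwise distances greater than $\epsilon$. The volume bound for $N\times N$ matrices now gives $\Pi(2^{-t})\le(1+4J^t)^{N^2}$. Since $\mathcal N(\mathcal F,\epsilon)\le\Pi(\epsilon)$, the first claim follows.

For the second claim, take an $\eta$-independent set with witnesses $g_1,\dots,g_k$. As in Baldwin and Saxl (1976), form the products $g_1^{\sigma_1}\cdots g_k^{\sigma_k}$ for $\sigma\in\{0,1\}^k$. Two products whose exponents first differ at $i$ send $z_i$ to $wz_i$ and $wg_iz_i$, where $w$ is their common prefix. These points are more than $\eta/\rho$ apart. Hence $\operatorname{ht}(\eta)\le\log_2\Pi(\eta/\rho)$, and the integral in Lemma 4.1 is bounded in terms of $d$ and $\rho$. ∎

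*Proof of the upper bound in Theorem 4.2.* By Lemma 4.1, it suffices to show that $\operatorname{ht}(0)\le b_d+O(d^2)$. Take a finite independent set. If we remove a point and pass to its stabilizer, the remaining points stay independent.

*Reduction to a finite group.* Remove one point $z_0$. By Lemma 3.3, its stabilizer embeds in $O(d)$ through its action on the tangent space $V$ at $z_0$. As long as the identity component of the current group moves a remaining point, remove that point too. Each removal lowers the dimension of the group, so there are at most $\binom d2$ of them.

A compact Lie group has a finite subgroup $F$ meeting every component (Lee, 1968). The identity component now fixes the remaining set $Z$ pointwise, so $Z$ is independent for $F$.

*Reduction to an abelian group.* By Jordan's theorem, $F$ has an abelian normal subgroup $A$ of bounded index. The index is at most $(d+1)!$ for $d\ge71$ (Collins, 2007), so $\log[F:A]=O(d^2)$.

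Following Gill et al. (2022), choose a minimal $Z'\subseteq Z$ with the same pointwise stabilizer in $A$ as $Z$. Minimality makes $Z'$ independent for $A$. Adding the points of $Z\setminus Z'$ one at a time gives a strictly decreasing chain of stabilizers in $F$, all with the same intersection with $A$. Hence $|Z\setminus Z'|\le\log_2[F:A]$.

*The abelian case.* Choose witnesses $g_i\in A$ for $Z'$. Replacing each by a suitable power, we may assume that it has prime-power order.

The components of the fixed set of a finite smooth action are closed submanifolds. For a $p$-group $P\le A$, Smith's theorem says that $X^P$ is mod-$p$ acyclic, and hence connected (Bredon, 1972). Its tangent space at $z_0$ is $V^P$. Consequently, for a $p$-group $P$ and $P\le P'\le A$,
$$V^P=V^{P'}\quad\Longrightarrow\quad X^P=X^{P'}.\tag{3}$$
Indeed, the component of $X^{P'}$ through $z_0$ is then both open and closed in $X^P$.

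List the witnesses of $2$-power order as $g_1,\dots,g_a$. By (3) and independence, the spaces $V^{\langle g_1,\dots,g_i\rangle}$, $0\le i\le a$, decrease strictly. So $a\le d$.

For two different witnesses of odd order, $V^{g_i}\subseteq V^{g_j}$ is impossible. By (3), it would make $g_j$ fix everything that $g_i$ fixes, including $z_j$. The odd part of $A$ splits $V$ into a fixed subspace and at most $\lfloor d/2\rfloor$ rotation planes. Each $V^{g_i}$ is the sum of that subspace and a subset of the planes. These subsets form an antichain, so Sperner's theorem bounds their number by $b_d$. ∎

### 4.3 Proofs of the Lower Bounds

Let $p_1,\dots,p_k$ be distinct odd primes, with $k\ge3$. Put $P_j=\mathbb Z/p_j$, $\Gamma=\prod_jP_j$, and $\Gamma_i=\prod_{j\ne i}P_j$. The group $\Gamma$ is cyclic. We prove the following proposition in Appendix A.

**Proposition 4.1.** In each of the following cases, $\Gamma$ acts on the closed unit ball of $\mathbb R^d$ by Lipschitz maps, with an interior fixed point and with interior points $z_1,\dots,z_k$ whose stabilizers are $\Gamma_1,\dots,\Gamma_k$.

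1. $d\ge13$ and $k=b_{d-7}$. In this case the action is smooth.
2. $d\ge19$ and $k$ is arbitrary.

*Proof of the lower bounds in Theorems 4.2 and 4.3.* The orbit $O_i$ of $z_i$ has $p_i$ points. Compactly supported diffeomorphisms of $X$ can move a finite set to any prescribed position. After conjugating by one, we may assume that $(p_i-1)/2$ points of each $O_i$ have first coordinate above $1/2$, and the others have first coordinate below $-1/2$. A uniform point of $O_i$ then has variance at least $2/9$.

Let $\tau=\min\{1/k,1/(2n)\}$. Let $\mathcal D$ spread mass $\tau$ uniformly on each $O_i$ and put the remaining mass on the fixed point. Take $\mathbf D_L$ to be the identity and $\mathbf D_{L'}$ to be a uniform element $g\in\Gamma$.

The action of $g$ on $O_i$ depends only on its $P_i$-component. With probability $(1-\tau)^n\ge1/2$, the corpus misses $O_i$. Given such a corpus, $gz$ is uniform on $O_i$ for every $z\in O_i$. So every learner has expected error at least
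$$k\tau\cdot\frac12\cdot\frac29=\frac19\min\Big\{1,\frac k{2n}\Big\}.$$
Take $k=b_{d-7}$ for Theorem 4.2, and $k\ge2n$ for Theorem 4.3. ∎

**Remark.** This $\mathcal D$ is $\Gamma$-invariant. Every candidate encoder therefore produces a perfectly language-invariant representation, and the lower bounds persist with unlimited monolingual data.

## 5 Discussion and Conclusion

Together, the group and Lipschitz assumptions make the encoder-decoder model rigid. With a density, no admissible class needs more sentences than the rigid motions do. Nonlinear classes are harder only on singular distributions, where the cost can be exponential in $d$ for smooth maps and unbounded for Lipschitz maps.

Our results concern the deterministic model. The constant $C(d,\rho)$ comes from a compactness argument and is not explicit, and we do not control $\rho$ in the hard classes. We do not know whether the dependence on $d$ is polynomial when $\rho$ is fixed.

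## References

* Baldwin, J. and Saxl, J. Logical stability in group theory. *J. Austral. Math. Soc.*, 1976.
* Bredon, G. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
* Brown, K. *Cohomology of Groups*. Springer, 1982.
* Collins, M. On Jordan's theorem for complex linear groups. *J. Group Theory*, 2007.
* Csikós, B., Mundet i Riera, I., Pyber, L., and Szabó, E. On the number of stabilizer subgroups in a finite group acting on a manifold. arXiv:2111.14450, 2021.
* Dress, A. Newman's theorems on transformation groups. *Topology*, 1969.
* Evans, L. and Gariepy, R. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
* Gill, N., Lodà, B., and Spiga, P. On the height and relational complexity of a finite permutation group. *Nagoya Math. J.*, 2022.
* Goldwasser, S., Gruber, D., Kalai, A., and Paradise, O. A theory of unsupervised translation motivated by understanding animal communication. arXiv:2211.11081, 2022.
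* Illman, S. Smooth equivariant triangulations of $G$-manifolds for $G$ a finite group. *Math. Ann.*, 1978.
* Lee, D. H. Supplements for the identity component in locally compact groups. *Math. Z.*, 1968.
* Li, X. Learning a group element from its action: Galois correspondences, optimal ERM, and an Abel–Ruffini threshold for the Natarajan dimension. arXiv:2610.18154, 2026.
* Martin, G. The Hilbert–Smith conjecture for quasiconformal actions. *Electron. Res. Announc. AMS*, 1999.
* Milnor, J. *Lectures on the h-Cobordism Theorem*. Princeton, 1965.
* Montgomery, D. and Yang, C. T. Differentiable pseudo-free circle actions on homotopy seven spheres. *Lecture Notes in Math.* 298, 1972.
* Newman, M. H. A. A theorem on periodic transformations of spaces. *Quart. J. Math.*, 1931.
* Oliver, R. Fixed-point sets of group actions on finite acyclic complexes. *Comment. Math. Helv.*, 1975.
* Pawałowski, K. Fixed point sets of smooth group actions on disks and Euclidean spaces. *Topology*, 1989.
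* Repovš, D. and Ščepin, E. A proof of the Hilbert–Smith conjecture for actions by Lipschitz maps. *Math. Ann.*, 1997.
* Rourke, C. and Sanderson, B. *Introduction to Piecewise-Linear Topology*. Springer, 1972.
* Swan, R. Induced representations and projective modules. *Ann. of Math.*, 1960.
* Tao, T. *Hilbert's Fifth Problem and Related Topics*. AMS, 2014.
* Zhao, H., Hu, J., and Risteski, A. On learning language-invariant representations for universal machine translation. arXiv:2008.04510, 2020.

## A Missing Proofs in Section 4

We prove Proposition 4.1 in three steps. We build a contractible $3$-complex with the required stabilizers, map it locally injectively into a $d$-manifold, and thicken it to a ball. We abbreviate "piecewise linear" to PL.

**Lemma A.1.** There is a finite contractible simplicial $\Gamma$-complex $Y$ of dimension at most $3$, with invariant subcomplexes $Y_0\subset Y_1$, such that:

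1. $Y_0$ is the disjoint union of a fixed vertex $*$ and, for each $i$, a positive number of copies of $(\Gamma/\Gamma_i)\times S^1$. We call these the circles of type $i$.
2. $\dim Y_1\le2$, and each point of $Y_1\setminus Y_0$ has stabilizer $P_j$ for some $j$.
3. The action is free outside $Y_1$.

*Proof.* All cells below are attached along simplicial maps and realized as simplicial mapping cones. Start with $*$ and one copy of each $(\Gamma/\Gamma_i)\times S^1$.

Fix an ordered pair $i\ne j$, and write $Q=\Gamma/P_j$ and $\mathbb F=\mathbb F_{p_j}$. For each $gP_j\in Q$, join $*$ by an edge to the base point of the circle $g\Gamma_i$. These edges and the circles of type $i$ form a connected graph. Its first homology over $\mathbb F$ is
$$\mathbb F[\Gamma/\Gamma_i]\oplus\ker\big(\mathbb FQ\to\mathbb F[\Gamma/\Gamma_i]\big)\cong\mathbb FQ,$$
where the isomorphism follows from Maschke's theorem. Represent a module generator by a loop, and attach $2$-cells along its $Q$-translates. The resulting complex is $\mathbb F$-acyclic.

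Do this for all ordered pairs. The fixed set of $P_j$ is then the wedge of these complexes over $i\ne j$, so it is $\mathbb F_{p_j}$-acyclic.

Next, attach free orbits of $2$-cells to obtain a simply connected $2$-complex $Y'$. The module $\Lambda=H_2(Y';\mathbb Z)$ is a finitely generated free abelian group. The chain complex of the pair $(Y',Y'^{P_j})$ over $\mathbb F_{p_j}$ consists of free $\mathbb F_{p_j}P_j$-modules. Its only homology is $\Lambda/p_j\Lambda$, in the top degree. The complex therefore splits, and $\Lambda/p_j\Lambda$ is projective over $\mathbb F_{p_j}P_j$.

By the Nakayama–Rim criterion (Brown, 1982, VI.8), a $\mathbb Z$-free module with this property for every Sylow subgroup is projective over $\mathbb Z\Gamma$. The reduced projective class group of $\mathbb Z\Gamma$ is finite (Swan, 1960). So $\Lambda^t\oplus(\mathbb Z\Gamma)^a$ is free for some $t\ge1$ and $a\ge0$.

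At $*$, wedge together $t$ copies of $Y'$ and $a$ free orbits of $2$-spheres. By Hurewicz's theorem, we can attach free orbits of $3$-cells along a module basis of $H_2$. The result $Y$ is simply connected and acyclic, hence contractible. Let $Y_1$ be its non-free part. ∎

After barycentric subdivisions, we may also assume the following:

* $Y_0$ and $Y_1$ are full subcomplexes.
* The vertices of any simplex lie in distinct orbits.
* No simplex meets both $Y^{P_j}$ and a circle of type $j$.

**Lemma A.2.** In each case of Proposition 4.1, there is a locally injective equivariant PL map $f:Y\to V$, where $\dim V=d$. In case 1, $V$ is an orthogonal representation of $\Gamma$. In case 2, it is a PL manifold with a PL action.

*Proof.* The polyhedron $Y/\Gamma$ has dimension at most $3$, so it embeds in $\mathbb R^7$. Let $\iota:Y\to\mathbb R^7$ be the resulting invariant PL map. We will find an equivariant PL map $\phi:Y\to W$ with this property:

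$(\ast)$ For each $y\in Y$ and all $x$ near $y$, every $P_j\le\Gamma_y$ that fixes $\phi(x)$ also fixes $x$.

This makes $(\iota,\phi)$ locally injective. Indeed, if $x,x'$ are near $y$ and have the same image, then $x'=gx$ for some $g\in\Gamma_y$ that fixes $\phi(x)$. The group $\langle g\rangle$ is a product of some of the $P_j$, so $x'=x$. We then add trivial coordinates to reach dimension $d$.

*Case 1.* Put $q=\lfloor(d-7)/2\rfloor\ge3$. Let $S_1,\dots,S_k$ be the subsets of $\{1,\dots,q\}$ of size $\lfloor q/2\rfloor$. Let $P_j$ act on $W=\mathbb C^q$ trivially on the coordinates in $S_j$, and by a faithful character on the others. For one vertex $v$ in each orbit, choose a generic $\phi(v)\in W^{\Gamma_v}$. Extend equivariantly, and affinely on simplices.

Let $x\notin Y^{P_j}$ be near $Y^{P_j}$. The smallest simplex containing $x$ has a vertex in $Y^{P_j}$, and between one and three vertices outside $Y^{P_j}$. None of the latter lies in $Y_0$, and at most two lie in $Y_1$.

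Project the images of these outside vertices to the coordinates outside $S_j$. For a vertex with stabilizer $P_l$, the projection ranges over $\mathbb C^{S_l\setminus S_j}$, which has real dimension at least $2$. For a free vertex, it ranges over a space of real dimension at least $4$. The vertices lie in distinct orbits, so generically these projections are linearly independent over $\mathbb R$.

The vertices in $Y^{P_j}$ project to zero. Hence $\phi(x)$ has a nonzero projection and is not fixed by $P_j$. This proves $(\ast)$.

*Case 2.* Montgomery and Yang (1972) proved that, for any pairwise coprime integers $p_1,\dots,p_k>1$, some homotopy $7$-sphere $\Sigma$ carries a smooth circle action that is free except on $k$ orbits, whose stabilizers have orders $p_1,\dots,p_k$. Restrict this action to $\Gamma\subset S^1$, and triangulate it equivariantly (Illman, 1978). The sets $\Sigma^{P_j}$ are disjoint circles.

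By the PL Poincaré theorem in dimension $7$, the open cone $c\Sigma$ is a PL $8$-manifold. Put $W=c\Sigma\times\mathbb C^2$, where $\Gamma$ acts on $\mathbb C^2$ by a faithful character. Then $7+\dim W=19$. We define $\phi=(\phi',\phi'')$ as follows.

Let $\phi''$ be equivariant and affine on simplices, zero on the vertices of $Y_1$, and generic on the other vertices. Up to four generic vectors in $\mathbb R^4$ are linearly independent, so the zero set of $\phi''$ is exactly $Y_1$.

To define $\phi'$, consider the simplices of $Y_1$ that meet $Y_0$. Their faces disjoint from $Y_0$ form a graph $\Theta$. Each edge of $\Theta$ has the same stabilizer $P_l$ as its endpoints. Since $\Sigma^{P_l}$ is connected and invariant, there is an equivariant map $\Theta\to\Sigma$ that is simplicial after subdividing $\Theta$. Send $Y_0$ to the apex of $c\Sigma$, and extend over the simplices under consideration by joins. Then extend over the remaining simplices, one orbit at a time, by coning to the apex. Near $Y_0$, no point of $Y_1\setminus Y_0$ is sent to the apex.

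We now check $(\ast)$ for $x$ near $y$:

* If $x\notin Y_1$, then $\phi''(x)$ has trivial stabilizer.
* If $x\in Y_1\setminus Y_0$ and $y\in Y_0$, then the stabilizer of $\phi'(x)$ has prime order and contains $\Gamma_x$. So it equals $\Gamma_x$.
* In the remaining cases, $\Gamma_x=\Gamma_y$. ∎

*Proof of Proposition 4.1.* We first embed $Y$ in a manifold. Fix invariant metrics on $Y$ and $V$. By compactness and local injectivity, there is an $\eta>0$ such that $f$ separates distinct points at distance at most $2\eta$. Choose $r>0$ so that points at distance in $[\eta,2\eta]$ have images at least $2r$ apart.

Take one copy of the open ball $B(f(y),r)\subset V$ for each $y\in Y$. Glue the copies for $y$ and $y'$ along their whole intersection whenever $\operatorname{dist}(y,y')<\eta$. The choice of $r$ makes this identification transitive. Any two charts are either disjoint or glued along their whole intersection, so the resulting space $M$ is Hausdorff.

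The group $\Gamma$ acts on $M$, and the projection $M\to V$ is an equivariant local homeomorphism. The map $y\mapsto(y,f(y))$ embeds $Y$ equivariantly in $M$. We keep only a finite invariant family of charts covering $Y$.

Next we find a compact, contractible, invariant manifold neighbourhood $N$ of $Y$ with $N\setminus Y\simeq\partial N$. In case 2, take the second derived neighbourhood in an invariant triangulation.

In case 1, $M$ is a flat Riemannian manifold and we need $N$ to be smooth. Let $u=\operatorname{dist}(\cdot,Y)$. Near each $y\in Y$, the set $Y$ is a cone with apex $y$. So for $x$ near $y$, the vector field $\xi(x)=x-y$ satisfies
$$\langle x-x',\xi(x)\rangle=u(x)^2\quad\text{for every nearest point }x'\in Y.$$
This condition is preserved by partitions of unity and by averaging over $\Gamma$. We obtain a smooth invariant field $\xi$ satisfying it on a relatively compact set $\{u<\epsilon\}$. Its flow obeys $u(\theta_tx)=e^tu(x)$.

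Choose a smooth invariant function $\beta$ with values in $[0,1]$, equal to $0$ on $\{u\le\epsilon e^{-4}\}$ and to $1$ on $\{u\ge\epsilon e^{-3}\}$. Put
$$w(x)=\int_{-\infty}^0\beta(\theta_tx)\,dt,\qquad N=\{w\le3/2\}.$$
The function $w$ is smooth and invariant, and its derivative along $\xi$ is $\beta$. Moreover, $w\le1$ on $\{u\le\epsilon e^{-3}\}$ and $w\ge2$ on $\{u\ge\epsilon/e\}$. Thus $N$ is a compact smooth manifold, and the flow identifies $N\setminus Y$ with $\partial N\times(-\infty,0]$. The flow also deforms $N$, within itself, into an arbitrarily small regular neighbourhood of the contractible polyhedron $Y$. So $N$ is contractible.

In both cases $Y$ has codimension at least $3$, so general position gives
$$\pi_1(\partial N)=\pi_1(N\setminus Y)=\pi_1(N)=1.$$
By the h-cobordism theorem, a compact contractible manifold of dimension at least $6$ with simply connected boundary is a ball. This holds in both the smooth and PL categories (Milnor, 1965; Rourke and Sanderson, 1972).

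In case 1 we obtain a smooth action on the closed unit ball, which is therefore Lipschitz. In case 2 we obtain a PL action on a cube, which is Lipschitz, and we transfer it to the ball by a bi-Lipschitz homeomorphism. Since $\Gamma$ is finite, its elements share a Lipschitz constant. The vertex $*$ is the required fixed point, and any point on a circle of type $i$ serves as $z_i$. ∎
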